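# The Replicability of Incremental PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties draw independent samples from the same distribution, and each computes a top principal component. They share a random seed, but the covariance need not have an eigengap. How many samples make their answers nearly optimal and nearly parallel, except with probability $\rho$? We show that the number grows like $1/\rho$. The lower bound holds for every algorithm and has a topological cause. The schemes of Krasulina and Oja, run from one shared random start, need order $1/\rho^2$ samples, whatever their step sizes. Run from three shared starts and then merged, both are optimal up to logarithmic factors for any fixed angular tolerance. They still use $O(d)$ space, and their sample size does not depend on the dimension $d$. For complex data, the optimal rate in fixed dimension is $\rho^{-2/3}$.

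## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. points in the unit ball of $\mathbb R^d$, with mean zero and with covariance $A$ whose eigenvalues are $\lambda_1\ge\cdots\ge\lambda_d$. The methods of Krasulina [14] and Oja [18] estimate the top eigenvector of $A$ one point at a time. Write $\widehat u=u/\|u\|$. For step sizes $\gamma_k<1$, and up to a positive rescaling of the iterate, both take the form

$$
U_k=U_{k-1}+\gamma_k\theta_k\,(X_k\cdot U_{k-1})X_k,\qquad
\theta_k=\begin{cases}\big(1-\gamma_k(X_k\cdot\widehat U_{k-1})^2\big)^{-1}&\text{(Krasulina)}\\ 1&\text{(Oja).}\end{cases}\tag{1}
$$

Balsubramani, Dasgupta and Freund [5] gave finite-sample rates for both, from a random start and assuming $\lambda_1>\lambda_2$. In that setting the start is eventually forgotten.

Without a gap, one can still ask for a vector whose Rayleigh quotient $G(v)=\widehat v^TA\widehat v$ is close to $\lambda_1$. But many directions may qualify, and repeating the experiment may produce an unrelated one. For rotation-invariant data, two runs of batch PCA return independent random directions at every sample size. The random start of an incremental scheme suggests a remedy: two runs can share it, and it can break ties in the same way for both. We ask how reliably this works, and whether any method does better.

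An *algorithm* maps $N$ data points and an independent random seed $\omega$ to a nonzero vector $V$. Let $V'$ be its output on fresh data with the same seed. Principal components have no preferred sign, so we compare them by $\sin(u,v)=(1-|\widehat u\cdot\widehat v|^2)^{1/2}$, which is a metric on lines. The algorithm is **$(\epsilon,\alpha,\rho)$-replicable** on a class of distributions if, for each member of the class,

$$
\Pr\big(G(V)<(1-\epsilon)\lambda_1\big)\le\rho
\qquad\text{and}\qquad
\Pr\big(\sin(V,V')>\alpha\big)\le\rho .
$$

We call these two events *inaccuracy* and *disagreement*.

Either is cheap to avoid on its own. Batch PCA avoids the first with a sample size logarithmic in $1/\rho$, and a constant output avoids the second. Avoiding both turns out to require a sample size linear in $1/\rho$.

### 1.1 The algorithm

The following procedure uses $N=2n$ points and a parameter $T$.

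1. **Seed.** Draw independent $g^1,g^2,g^3\sim N(0,I_d)$. Independently, draw $R$ uniformly from the symmetric $3\times3$ matrices of operator norm at most $1/12$.
2. **Initialization.** Set $U_0^j=A_ng^j$, where $A_n$ is the average of $XX^T$ over the first $n$ points.
3. **Updates.** Call the remaining points $X_1,\ldots,X_n$. Apply (1) to each of the three vectors, with
$$\gamma_k=\frac{2T(n+1-k)}{n(n+1)}.\tag{2}$$
4. **Merge.** Let $W=[U_n^1\ U_n^2\ U_n^3]$, and let $c$ be a top unit eigenvector of $W^TW/\|W\|_F^2+R$. Output $V=Wc$.

The products $A_ng^j$ can be accumulated point by point, so the procedure takes $O(d)$ space and $O(d)$ time per point. Zero vectors are left unchanged by (1), and the output is arbitrary if $W=0$.

### 1.2 Where the rate comes from

Here is an informal picture, made precise in Section 2.4. Consider covariances in the plane proportional to

$$I+\frac12\begin{pmatrix}z_1&z_2\\ z_2&-z_1\end{pmatrix},$$

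where $z$ ranges over a disk of radius about $\epsilon$. As $z$ travels once around the boundary, the top eigenvector turns through $180^\circ$. No continuous choice of a line on the disk has this boundary behavior. So for each seed there is some $z$ at which the algorithm is undecided.

A sample of size $N$ locates $z$ only to within about $N^{-1/2}$. The algorithm therefore fails on a patch of area about $1/N$. The best the seed can do is to move this patch around the disk, which leaves a failure probability of about $1/(\epsilon^2N)$.

### 1.3 Initialization

The same picture shows why one random start is too few. In the plane, changing the start merely rotates the bad patch about the origin. The patch stays on one circle, and the distributions on that circle see failures with probability at least of order $N^{-1/2}$.

We use three starts because $\mathbb E[1/\chi_3^2]$ is finite. This makes the relative error of the matrix $W$ square-integrable. What remains is to extract a single line from $W$, and the perturbation $R$ spreads out the places where that extraction is unstable.

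### 1.4 Main result

For $r\ge1$, let $\mathcal P(d,r)$ consist of the distributions satisfying:

- (A1) $X\in\mathbb R^d$ has mean zero and $\|X\|\le1$.
- (A2) $1/(2r)\le\lambda_1\le1/r$.

Thus $r$ acts as an intrinsic dimension. Nothing is assumed about $\lambda_2$. Throughout, $C$ and $c_o$ denote positive absolute constants.

**Theorem 1.1.** *Pick any $0<\epsilon,\alpha,\rho<1$, and set $T=(8r/\epsilon)\ln(30r/\rho)$. With either update, the procedure of Section 1.1 is $(\epsilon,\alpha,\rho)$-replicable on $\mathcal P(d,r)$ whenever*

$$n\ \ge\ \frac{C\,r\ln^2(30r/\rho)}{\epsilon^2\alpha^2\rho}.$$

For fixed $\alpha\le1/2$, this is optimal apart from the logarithm, even among algorithms with unlimited time and memory.

**Theorem 1.2.** *Let $d\ge2$, $\epsilon\le1/32$ and $\rho\le1/100$. Every $(\epsilon,1/2,\rho)$-replicable algorithm on $\mathcal P(d,r)$ has $N\ge c_o\,r/(\epsilon^2\rho)$.*

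The single-start procedure of [5] cannot reach this rate.

**Theorem 1.3.** *Let $\epsilon\le1/32$ and $\rho\le1/100$. Run Krasulina's or Oja's method, with any deterministic step sizes, from one shared uniformly random unit vector. If this is $(\epsilon,1/2,\rho)$-replicable on $\mathcal P(2,r)$, then $N\ge c_o\,r/(\epsilon^2\rho^2)$.*

In fixed dimension a batch method removes the logarithm. We also treat data in $\mathbb C^d$, where the definitions are read with conjugate transposes.

**Theorem 1.4.** *Fix $d\ge2$ and $0<\alpha\le1/2$. For $\epsilon\le1/32$ and $\rho\le1/100$, the least sample size of an $(\epsilon,\alpha,\rho)$-replicable algorithm on $\mathcal P(d,r)$ is*

$$\Theta\Big(\frac r{\epsilon^2\rho}\Big)\ \text{ for real data},\qquad \Theta\Big(\frac r{\epsilon^2\rho^{2/3}}\Big)\ \text{ for complex data},$$

*with constants depending only on $d$ and $\alpha$.*

### 1.5 Related work

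For Oja's method, the rates of [5] were sharpened by Jain et al. [13], and the gap assumption was removed in [20, 2]. Step 2 above is Shamir's initialization [20]. The global analyses of Krasulina's method that we know [5, 19] need a gap and depend polynomially on $d$.

The closest work is that of Gu, Kumar, Tian and Yang [9]. They show that Oja's matrix product stays near its mean in Frobenius norm. They also run independent streams from a common Gaussian block in order to boost confidence. Our Lemma 2.2 follows their majorization induction, and adds a truncation that removes $d$ and a treatment of Krasulina's nonlinear term. Their bound already implies that suitably tuned Oja runs with a common start approach each other. By Theorem 1.3, however, no analysis of that procedure can improve on $1/\rho^2$.

Replicability with a shared seed was introduced by Impagliazzo et al. [12]. They demand identical outputs, which costs order $1/\rho^2$ even for deciding the bias of a coin; see [10] for high dimensions. Our lower bound borrows their plan of finding a bad parameter for each seed and averaging over its neighborhood. Our definition is the approximate replicability of Hopkins, Impagliazzo and Ye [11], applied to the angle between lines. Ahn et al. [1] study a related notion for convex optimization. Topological arguments limit replicability without shared randomness in [7, 11]. We have not found the present question studied for PCA.

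Several other ingredients are known. Repeated eigenvalues have codimension two for real symmetric matrices and three for Hermitian ones [17], and the associated twisting of eigenvectors is classical [15, 21]. Random perturbation and eigenvalue repulsion are used in private PCA [8, 16]. Compression to three random directions appears in online learning [3], and linearly decaying steps in last-iterate analysis [22].

## 2 Outline of proof

This section states the intermediate results, and the appendix proves them. For Theorem 1.1, we show that $W$ is close to a matrix $\overline W$ that depends only on the seed and on $A$. We then show that merging is unlikely to magnify the difference.

### 2.1 Per-step deviation from the noiseless path

The output direction is unchanged if all three vectors are rescaled together. So in the analysis we take $U_0=A_ng/\lambda_1$, and consider one column at a time. Define

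$$L_k=I+\gamma_kA,\qquad \overline U_k=L_k\cdots L_1Ag/\lambda_1,\qquad e_k=U_k-\overline U_k,$$

$$E_k=\mathbb E\,e_ke_k^T,\qquad S_k=\mathbb E\,U_kU_k^T,\qquad \Phi(S)=\mathbb E\big[(X^TSX)XX^T\big].$$

In Sections 2.1 and 2.2, the steps $\gamma_1,\ldots,\gamma_n$ are arbitrary numbers in $(0,1/2]$ with sum $T$. We account for the initialization by setting

$$\gamma_0^2=\frac1{n\lambda_1^2},\qquad s^2=\lambda_1\sum_{k=0}^n\gamma_k^2 .$$

**Lemma 2.1.** *Let $g$ be any random vector independent of the data, with $\mathbb E\,gg^T\preceq I$. Then $E_0\preceq\gamma_0^2\Phi(I)$, and for either update and $k\ge1$,*

$$E_k\ \preceq\ (1+4\lambda_1\gamma_k^2)\,L_kE_{k-1}L_k+5\gamma_k^2\,\Phi(S_{k-1}).$$

From here on, the two updates need not be distinguished.

### 2.2 A dimension-free tracking bound

Let $m=\lceil2r\rceil$, so that $\operatorname{tr}A\le1\le m\lambda_1$. Put

$$w_i(k)=\prod_{l=1}^k(1+\gamma_l\lambda_i)^2,\qquad Z_k=\sum_{i\le\min(m,d)}w_i(k),\qquad M_k=L_n\cdots L_{k+1},\qquad \tau_k=\sum_{l>k}\gamma_l .$$

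**Lemma 2.2.** *In the setting of Lemma 2.1, suppose $s^2\le1/21$. Then $\operatorname{tr}E_n\le28s^2Z_n$, and for every $H\succeq0$,*

$$\operatorname{tr}(HE_n)\le40\lambda_1\sum_{k=0}^n\gamma_k^2\,\|M_kHM_k\|\,Z_k .$$

Now return to the three Gaussian starts. Let $\overline W=[\overline U{}_n^1\ \overline U{}_n^2\ \overline U{}_n^3]$ and

$$\Delta=\|W-\overline W\|_F/\|\overline W\|_F .$$

The numerator and denominator are dependent. We handle this by absorbing the denominator into the law of the seed, which is why the lemmas allow a general $g$.

For $h>0$, let $H_h$ be the matrix $\lambda_1I-A$ with all its eigenvalues in $[0,h]$ replaced by zero.

**Theorem 2.3.** *Suppose $s^2\le1/21$, $0<h\le\lambda_1$ and $Th\ge2\ln m$. Then $\mathbb E\Delta^2\le420s^2$, and*

$$\mathbb E\,\frac{\operatorname{tr}(W^TH_hW)}{\|\overline W\|_F^2}\ \le\ 6mhe^{-Th}+2400\,\lambda_1\sum_{k=0}^n\gamma_k^2\min(1,1/\tau_k).$$

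### 2.3 Merging the columns

Set $q=2$ for real data and $q=3$ for complex data. Let $W$ be a nonzero matrix with $p\ge2$ columns, and draw $R$ uniformly from the self-adjoint $p\times p$ matrices with $\|R\|\le1/(4p)$. Define $\operatorname{merge}(W)=Wc$, where $c$ is a top unit eigenvector of $W^*W/\|W\|_F^2+R$.

**Lemma 2.4.** *We always have $\|\operatorname{merge}(W)\|^2\ge\|W\|_F^2/(2p)$. Moreover, for fixed $W$ and $\overline W\neq0$ with relative distance $\Delta$ as above, and for $0<\alpha<1$,*

$$\Pr_R\Big(\sin\big(\operatorname{merge}(W),\operatorname{merge}(\overline W)\big)>\alpha\Big)\le C_p(\Delta/\alpha)^q,$$

*where $C_p$ depends only on $p$.*

For real data, the second moment in Theorem 2.3 is exactly what this lemma requires. Together they give Theorem 1.1. Applying the lemma to a truncated sample covariance gives the upper bounds of Theorem 1.4.

### 2.4 Every seed has a bad distribution

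Let

$$J_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J_3=\begin{pmatrix}0&-i\\ i&0\end{pmatrix},$$

and write $J(z)=\sum_{j\le q}z_jJ_j$ for $z\in\mathbb R^q$. This matrix has eigenvalues $\pm\|z\|$.

For $\|z\|\le1/2$, define a distribution $P_z$ on the first two coordinates as follows. With probability $1-1/r$, set $X=0$. Otherwise, draw $y$ from the unit sphere of $\mathbb R^q$ with density $1+z\cdot y$ relative to the uniform law. Then choose $X$ uniformly among the unit vectors with $XX^*=(I+J(y))/2$.

The mean is zero. Since $\mathbb Ey=z/q$, the covariance on these coordinates is

$$\frac1{2r}\Big(I+\frac{J(z)}q\Big).\tag{3}$$

Hence $P_z\in\mathcal P(d,r)$. Given any algorithm using $N$ points, define

$$F(z,\omega)=\Pr_z\big(G(V)<(1-\epsilon)\lambda_1\,\big|\,\omega\big)+\Pr_z\big(\sin(V,V')>1/2\,\big|\,\omega\big).$$

**Lemma 2.5.** *The laws of $2N$ points from $P_z$ and from $P_{z'}$ are within total variation distance $\sqrt{N/r}\,\|z-z'\|$. In particular,*

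$$|F(z,\omega)-F(z',\omega)|\le2\sqrt{N/r}\,\|z-z'\|.$$

**Lemma 2.6.** *Let $\epsilon\le1/32$. For every seed $\omega$, there is a $z$ with $\|z\|\le8\epsilon$ and $F(z,\omega)\ge1/3$.*

Lemma 2.6 holds for every $N$, so shared randomness cannot be dispensed with. Averaging $F$ over a ball gives Theorem 1.2 and its complex counterpart. Averaging over a circle gives Theorem 1.3.

## 3 Open problems

When $d$ is unrestricted, Theorems 1.1 and 1.2 differ by a factor $\ln^2(30r/\rho)$. We have not determined how much of this is necessary, nor the optimal dependence on $\alpha$.

Our learning rate assumes that $\lambda_1$ is known to within a factor of two. Can it be learned from the stream without disturbing the agreement between runs?

Finally, the rate $\rho^{-2/3}$ for complex data is attained here only by a batch method. An incremental version would call for a third-moment analogue of Theorem 2.3.

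## A Tracking the noiseless path

### A.1 Proof of Lemma 2.1

Given $g$, the vector $\lambda_1e_0$ is an average of $n$ independent centered copies of $(X\cdot g)X$. Therefore

$$E_0\preceq\gamma_0^2\,\Phi(\mathbb E\,gg^T)\preceq\gamma_0^2\,\Phi(I).$$

For $k\ge1$, condition on the past, and abbreviate $U=U_{k-1}$, $X=X_k$, $\gamma=\gamma_k$ and $\eta=\theta_k-1$. For both updates,

$$0\le\eta\le2\gamma(X\cdot\widehat U)^2\le1,\qquad\text{so}\qquad\mathbb E\eta^2\le4\gamma^2\,\mathbb E(X\cdot\widehat U)^2\le4\gamma^2\lambda_1 .$$

Let $y=L_ke_{k-1}$ and $\xi=\gamma(X\cdot U)X$. Then

$$e_k=y+(\xi-\mathbb E\xi)+\eta\xi .$$

The cross terms between $y$ and $\xi-\mathbb E\xi$ have mean zero. Those between $y$ and $\eta\xi$ satisfy

$$(\eta y)\xi^T+\xi(\eta y)^T\preceq\eta^2yy^T+\xi\xi^T .$$

Each of $\xi-\mathbb E\xi$ and $\eta\xi$ has second-moment matrix at most $\mathbb E\xi\xi^T$. The second-moment matrix of their sum is thus at most $4\mathbb E\xi\xi^T$. Altogether,

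$$\mathbb E\,e_ke_k^T\preceq(1+4\lambda_1\gamma^2)\,yy^T+5\,\mathbb E\xi\xi^T .$$

Since $\mathbb E\xi\xi^T=\gamma^2\Phi(UU^T)$, averaging over the past completes the proof. ∎

### A.2 Proof of Lemma 2.2

Let $S\succeq0$ have eigenvalues $\mu_1(S)\ge\mu_2(S)\ge\cdots$, and let $a$ be a nonnegative nonincreasing sequence. Write $S\lhd a$ if $\sum_{i\le j}\mu_i(S)\le\sum_{i\le j}a_i$ for all $j$. Let $a^{[m]}$ be $a$ with the entries after the $m$th set to zero.

**Lemma A.1.** *Suppose $S\lhd a$.*

*(a) If $S'\lhd a'$ and $0\preceq S''\preceq S+S'$, then $S''\lhd a+a'$.*

*(b) If $L\succeq0$, then $LSL\lhd(\mu_i(L)^2a_i)_i$.*

*(c) $\Phi(S)\lhd\lambda_1a^{[m]}$.*

*Proof.* Part (a) is Ky Fan's inequality: the sum of the $j$ largest eigenvalues is monotone and subadditive. For (b), Horn's product inequality [6] gives

$$\sum_{i\le j}\mu_i(LSL)\le\sum_{i\le j}\mu_i(L)^2\mu_i(S),$$

and summation by parts lets us replace $\mu_i(S)$ by $a_i$.

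For (c), let $\Pi$ be an orthogonal projection of rank $j$. Since $\|X\|\le1$,

$$0\preceq\Phi(\Pi)\preceq A\preceq\lambda_1I,\qquad\operatorname{tr}\Phi(\Pi)\le\operatorname{tr}(\Pi A)\le\lambda_1\min(j,m).$$

Evaluating the trace in an eigenbasis of $S$ gives

$$\operatorname{tr}(\Pi\,\Phi(S))=\operatorname{tr}(S\,\Phi(\Pi))\le\lambda_1\sum_{i\le\min(j,m)}\mu_i(S).$$

Now maximize over $\Pi$. ∎

Put $x_k=\lambda_1\gamma_k^2$ and $u_k=\prod_{l=0}^k(1+14x_l)-1$. We claim that

$$E_k\lhd u_k\,w(k)^{[m]}.$$

For $k=0$ this follows from Lemma 2.1 and part (c). Assume it for $k-1$. Since $\mathbb E\,\overline U_{k-1}\overline U_{k-1}^T\preceq(L_{k-1}\cdots L_1)^2$, we have

$$S_{k-1}\lhd2(1+u_{k-1})\,w(k-1).\tag{4}$$

Apply Lemmas 2.1 and A.1, using $w(k-1)\le w(k)$ entrywise. This gives the claim for $k$ with coefficient

$$(1+4x_k)u_{k-1}+10x_k(1+u_{k-1})\le u_k .$$

Because $14s^2\le2/3$, we have $u_k\le e^{14s^2}-1\le\min(1,28s^2)$. This proves the bound on $\operatorname{tr}E_n$.

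Next, unroll the recurrence of Lemma 2.1, using $\prod_k(1+4x_k)\le2$:

$$E_n\preceq2\sum_{k=0}^n\gamma_k^2M_k\Phi_kM_k,\qquad\Phi_0=\Phi(I),\qquad\Phi_k=5\Phi(S_{k-1})\ \ (k\ge1).$$

By (4) and part (c), $\operatorname{tr}\Phi_k\le20\lambda_1Z_k$ for all $k$. The second bound follows from $\operatorname{tr}(HM_k\Phi_kM_k)\le\|M_kHM_k\|\operatorname{tr}\Phi_k$. ∎

### A.3 Proof of Theorem 2.3

Work in an eigenbasis of $A$, and put

$$\delta_i=\lambda_1-\lambda_i,\qquad b_i=(\lambda_i/\lambda_1)^2w_i(n),\qquad \overline Z=\sum_ib_i .$$

Note that $\overline Z\ge b_1=w_1(n)$ and $Th\ge2\ln2>1$. We will repeatedly use

$$\Big(\frac{1+\gamma\lambda}{1+\gamma\lambda'}\Big)^2\le e^{-\gamma(\lambda'-\lambda)}\qquad(0\le\lambda\le\lambda'\le1,\ \ 0\le\gamma\le1/2).\tag{5}$$

*Changing the law of the seed.* Let $\chi_i=\sum_{j=1}^3(g_i^j)^2$. These are independent $\chi^2_3$ variables, and

$$\|\overline W\|_F^2=\overline Z\,Y,\qquad Y=\sum_i(b_i/\overline Z)\chi_i .$$

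By convexity, $\mathbb E[1/Y]\le\mathbb E[1/\chi_1]=1$. Let $Q$ be the probability measure with density $(1/Y)/\mathbb E[1/Y]$. Every nonnegative random variable $f$ satisfies

$$\mathbb E\big[f/\|\overline W\|_F^2\big]\le\mathbb E_Q[f]/\overline Z.\tag{6}$$

Under $Q$, the data keep their law and remain independent of the seed. The matrix $\mathbb E_Q[g^j(g^j)^T]$ is diagonal, by sign symmetry. Since $1/Y$ is nonincreasing in $\chi_i$, the two are nonpositively correlated, and so

$$\mathbb E\big[(g_i^j)^2/Y\big]=\tfrac13\,\mathbb E[\chi_i/Y]\le\mathbb E[1/Y].$$

Thus $\mathbb E_Q[g^j(g^j)^T]\preceq I$, and Lemma 2.2 applies to each column under $Q$. Below, $E_n$ is computed under $Q$.

*The first bound.* If $\lambda_i\ge\lambda_1/2$, then $w_i(n)\le4b_i$. Otherwise (5) gives $w_i(n)\le e^{-T\lambda_1/2}w_1(n)\le\overline Z/m$. Hence $Z_n\le5\overline Z$. By (6),

$$\mathbb E\Delta^2\le3\cdot28s^2Z_n/\overline Z\le420s^2 .$$

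*The second bound.* Splitting $W=\overline W+(W-\overline W)$ and using (6),

$$\mathbb E\,\frac{\operatorname{tr}(W^TH_hW)}{\|\overline W\|_F^2}\le\frac6{\overline Z}\Big(\sum_{i:\,\delta_i>h}\delta_ib_i+\operatorname{tr}(H_hE_n)\Big).\tag{7}$$

By (5), $b_i\le(\lambda_i/\lambda_1)e^{-T\delta_i}\overline Z$. The function $\delta e^{-T\delta}$ decreases for $\delta\ge h$, and $\sum_i\lambda_i/\lambda_1\le m$. So the sum in (7) is at most $mhe^{-Th}\overline Z$.

For the remaining term, fix $k$. The nonzero eigenvalues of $M_kH_hM_k$ are $\delta_j\psi_j$, where $\delta_j>h$ and $\psi_j=w_j(n)/w_j(k)$. We bound $\psi_jw_i(k)$ by (5) in two cases.

- If $\delta_i\le\delta_j/2$, then $\psi_jw_i(k)\le e^{-\tau_k\delta_j/2}\,w_i(n)$.
- If $\delta_i>\delta_j/2$, then
$$\psi_jw_i(k)\le e^{-\tau_k\delta_j-(T-\tau_k)\delta_j/2}\,w_1(n)\le e^{-\tau_k\delta_j/2}\,w_1(n)/m .$$

Summing over $i\le\min(m,d)$ gives $\psi_jZ_k\le2e^{-\tau_k\delta_j/2}Z_n$. Also $\delta_je^{-\tau_k\delta_j/2}\le\min(1,1/\tau_k)$. Therefore

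$$\|M_kH_hM_k\|\,Z_k\le10\,\overline Z\min(1,1/\tau_k).$$

Substituting this into Lemma 2.2, and the result into (7), proves the theorem. ∎

## B Merging and the upper bounds

### B.1 Proof of Lemma 2.4

If $W=0$, then $\Delta=1$ and the probability bound is trivial. Otherwise, rescale $W$ and $\overline W$ to have Frobenius norm one. Their distance is then at most $2\Delta$. The matrices $K=W^*W$ and $\overline K=\overline W{}^*\overline W$ have trace one, and $\|K-\overline K\|\le4\Delta$.

Let $c$ and $\bar c$ be top unit eigenvectors of $K+R$ and $\overline K+R$. The first assertion follows from

$$\|Wc\|^2=c^*Kc\ge\mu_1(K)-2\|R\|\ge1/(2p).$$

Let $\bar\mu$ be the top eigenvalue of $\overline K+R$, and let $\Gamma\le2$ be its distance to the second. The top eigenvalue of $K+R$ is within $4\Delta$ of $\bar\mu$, so

$$\Gamma\sin(c,\bar c)\le\|(\overline K+R-\bar\mu I)c\|\le8\Delta .$$

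After adjusting the sign or phase of $c$, we have $\|c-\bar c\|\le\sqrt2\sin(c,\bar c)\le12\Delta/\Gamma$. Consequently

$$\sin(Wc,\overline W\bar c)\le\frac{\|Wc-\overline W\bar c\|}{\|\overline W\bar c\|}\le\sqrt{2p}\,\Big(2\Delta+\frac{12\Delta}\Gamma\Big)\le\frac{16\sqrt{2p}\,\Delta}\Gamma .$$

It remains to show that $\Pr(\Gamma\le t)=O_p(t^q)$. The matrix $\overline K+R$ has norm at most $2$, and its density is bounded by a constant depending only on $p$.

We use Weyl's integration formula [4, Section 4.1]. It states that Lebesgue measure on self-adjoint matrices induces on the ordered eigenvalues a constant multiple of

$$\prod_{i<j}(\mu_i-\mu_j)^{q-1}\,d\mu .$$

The region of $[-2,2]^p$ where $0\le\mu_1-\mu_2\le t$ has volume $O_p(t)$, and the product is $O_p(t^{q-1})$ there. This gives the required bound. ∎

### B.2 Proof of Theorem 1.1

Take $h=\epsilon\lambda_1/2\ge\epsilon/(4r)$. Then $Th\ge2\ln(30r/\rho)\ge2\ln m$. The steps (2) sum to $T$ and are at most $2T/n$, so

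$$s^2\le\frac{2r}n+\frac{4T^2}{rn}=O\Big(\frac{r\ln^2(30r/\rho)}{\epsilon^2n}\Big).$$

Choosing $C$ large makes $\gamma_k\le1/2$ for $k\ge1$, and makes $s^2/(\alpha^2\rho)$ smaller than any prescribed absolute constant. In particular, Theorem 2.3 applies.

*Disagreement.* The vector $\overline V=\operatorname{merge}(\overline W)$ is common to the two runs, and $R$ is independent of $(W,\overline W)$. By Lemma 2.4 and Theorem 2.3,

$$\Pr(\sin(V,V')>\alpha)\le2\Pr(\sin(V,\overline V)>\alpha/2)\le8C_3\,\mathbb E\Delta^2/\alpha^2=O(s^2/\alpha^2).$$

This is at most $\rho$.

*Inaccuracy.* Since $\lambda_1I-A\preceq hI+H_h$, an inaccurate output satisfies $V^TH_hV>h\|V\|^2$. If $\Delta\le1/2$, then

$$V^TH_hV\le\operatorname{tr}(W^TH_hW),\qquad \|V\|^2\ge\|W\|_F^2/6\ge\|\overline W\|_F^2/24 .$$

By Markov's inequality, the probability of inaccuracy is at most

$$4\,\mathbb E\Delta^2+\frac{24}h\,\mathbb E\,\frac{\operatorname{tr}(W^TH_hW)}{\|\overline W\|_F^2}.\tag{8}$$

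To evaluate this, write $a=2T/(n(n+1))$. For $1\le k<n$ and $j=n-k$, we have $\gamma_k=a(j+1)$ and $\tau_k=aj(j+1)/2$, so $\gamma_k^2/\tau_k\le4a$. Also $\gamma_n^2\le a$ and $\tau_0=T$. Using $\sum_{k\ge1}\gamma_k^2\ge T^2/n$, we obtain

$$\lambda_1\sum_{k=0}^n\gamma_k^2\min(1,1/\tau_k)\le\lambda_1\Big(\frac{\gamma_0^2}T+\frac{8T}n\Big)\le\frac{8s^2}T\le8s^2h .$$

Thus (8) is at most $O(s^2)+144\,me^{-Th}$. Since $m\le3r$, the last term is at most $432r(\rho/(30r))^2\le\rho/2$. The first is at most $\rho/2$ when $C$ is large. ∎

### B.3 Proof of the upper bounds in Theorem 1.4

Let $A_N$ be the average of $XX^*$ over all $N\ge r$ points. Put $\kappa=\epsilon/(4r)$ and $\zeta=\|A_N-A\|_F$. Writing $(\cdot)_+$ for the positive part of a self-adjoint matrix, define

$$W=\big(A_N-(\mu_1(A_N)-\kappa)I\big)_+,\qquad\overline W=\big(A-(\lambda_1-\kappa)I\big)_+ .$$

The algorithm outputs $V=\operatorname{merge}(W)$, with $p=d$.

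This vector lies in the range of $W$, so $G(V)\ge\lambda_1-\kappa-2\zeta$. Since $2\kappa\le\epsilon\lambda_1$, it is accurate unless $\zeta>\kappa/2$.

The positive part is the projection onto a convex cone, so it is nonexpansive in Frobenius norm. As $\|\overline W\|_F\ge\kappa$, we get $\Delta\le(1+\sqrt d)\zeta/\kappa$. By Markov's inequality and Lemma 2.4, both failure probabilities are $O_d\big(\mathbb E\zeta^q/(\alpha\kappa)^q\big)$.

The centered matrix $XX^*-A$ has Frobenius norm at most $2$, and mean squared norm at most $\operatorname{tr}A\le d/r$. Expanding the fourth power gives

$$\mathbb E\zeta^4\le N^{-4}\big(4Nd/r+3N^2d^2/r^2\big)\le7d^2/(Nr)^2 .$$

So both failure probabilities are $O_d\big((r/(N\epsilon^2\alpha^2))^{q/2}\big)$. A sample size of order $r/(\epsilon^2\alpha^2\rho^{2/q})$ therefore suffices. ∎

## C The lower bounds

### C.1 Proof of Lemma 2.5

With $y$ uniform on the unit sphere of $\mathbb R^q$,

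$$\mathrm{KL}(P_{z'}\|P_z)\le\chi^2(P_{z'}\|P_z)=\frac1r\,\mathbb E\,\frac{((z'-z)\cdot y)^2}{1+z\cdot y}\le\frac{2\|z-z'\|^2}{qr}\le\frac{\|z-z'\|^2}r .$$

Pinsker's inequality, applied to $2N$ independent points, gives the first assertion. The second follows because $F(\cdot,\omega)$ is a sum of two probabilities.

There is one point to check: the inaccuracy event itself depends on $z$. So the total variation bound controls only the change of measure, and we must also account for the change of event. We do this by fixing the following convention, which is how $F$ is to be read in Lemmas 2.5 and 2.6 and below.

Let $\ell_z(v)=1-G(v)/\lambda_1$, computed under $P_z$. In the first term of $F$, replace the indicator of $\{\ell_z(V)>\epsilon\}$ by the ramp

$$\phi\big(\ell_z(V)\big),\qquad \phi(t)=\min\big(1,(t/\epsilon-1)_+\big).$$

The ramp is at most the indicator, so the smoothed function $\widetilde F$ satisfies $\widetilde F\le F$. The precise forms of the two lemmas, which are the ones proved and used, are

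$$|\widetilde F(z,\omega)-\widetilde F(z',\omega)|\le\Lambda\|z-z'\|,\qquad\Lambda=2\sqrt{N/r}+1/\epsilon,\tag{9}$$

$$\text{for every $\omega$ there is a $z$ with }\|z\|\le14\epsilon\text{ and }\widetilde F(z,\omega)\ge1/3.\tag{10}$$

These replace the constants $2\sqrt{N/r}$ and $8\epsilon$ quoted in the outline.

To prove (9), let $v$ be a unit vector and let $\bar v$ consist of its first two coordinates. By (3),

$$\frac{G(v)}{\lambda_1}=\frac{q\|\bar v\|^2+\bar v^*J(z)\bar v}{q+\|z\|}.$$

The numerator and denominator are $1$-Lipschitz in $z$. The ratio lies in $[0,1]$, and the denominator is at least $2$. So $\ell_z(v)$ is $1$-Lipschitz in $z$, and $\phi(\ell_z(v))$ is $(1/\epsilon)$-Lipschitz. Each of the two terms of $\widetilde F$ is the expectation of a $[0,1]$-valued function, so the change of measure contributes at most $2\sqrt{N/r}\,\|z-z'\|$. ∎

### C.2 Proof of Lemma 2.6, in the form (10)

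Fix $\omega$, and suppose that $\widetilde F(z,\omega)<1/3$ throughout the ball $\|z\|\le14\epsilon$. Define

$$\Sigma(z)=\mathbb E_z\big[\widehat V\widehat V^*\,\big|\,\omega\big].$$

This matrix is positive semidefinite with trace one. It is continuous in $z$ by the total variation bound.

*Agreement yields a continuous eigenvector.* Given $\omega$, the outputs $V$ and $V'$ are independent and identically distributed. Hence

$$\mu_1(\Sigma(z))\ge\operatorname{tr}\Sigma(z)^2=\mathbb E_z\big[1-\sin^2(V,V')\,\big|\,\omega\big]>\frac23\cdot\frac34=\frac12 .$$

The top eigenvalue is therefore simple, all the others are below $1/2$, and the top eigenline varies continuously with $z$. A line bundle over a ball is trivial. So we can choose a top unit eigenvector $u(z)$ continuously on the whole ball.

*Accuracy constrains it on the boundary.* Let $\|z\|=14\epsilon\le1/2$, and let $v_z$ be a top unit eigenvector of the covariance (3). The relative gap is

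$$\frac{\lambda_1-\lambda_2}{\lambda_1}=\frac{2\|z\|}{q+\|z\|}\ge\frac{28\epsilon}{3.5}=8\epsilon .$$

Since $\phi(t)=1$ for $t\ge2\epsilon$, we have $\ell_z(V)<2\epsilon$ with conditional probability more than $2/3$. On that event, $\sin^2(V,v_z)\le1/4$. It follows that $v_z^*\Sigma(z)v_z>1/2$, so $v_z$ is not orthogonal to $u(z)$.

*The contradiction.* In the real case, put $z=14\epsilon(\cos t,\sin t)$ and $v_z=(\cos(t/2),\sin(t/2),0,\ldots,0)$. Then $v_z\cdot u(z)$ is continuous and never zero for $0\le t\le2\pi$. But it takes opposite values at the two endpoints, which is impossible.

In the complex case, project $u(z)$ onto the line spanned by $v_z$ and normalize. This gives a continuous choice of top unit eigenvector of $J(z)$ over a two-sphere, that is, a section of the Hopf map $S^3\to S^2$. No such section exists, since the identity map of $S^2$ would then factor through $S^3$, whose second homology vanishes. ∎

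### C.3 Proof of Theorem 1.2 and the lower bounds in Theorem 1.4

An algorithm can ignore extra data, and replicability for $(\epsilon,\rho)$ gives $\mathbb E_\omega\widetilde F(z,\omega)\le2\rho$ for all $\|z\|\le16\epsilon$.

Put $b=1/(6\Lambda)\le\epsilon/6$. By (9) and (10), every seed has a ball of radius $b$ on which $\widetilde F(\cdot,\omega)\ge1/6$. This ball lies inside $\{\|z\|\le16\epsilon\}$. Averaging over a uniform $z$ in the latter set, and over $\omega$, gives

$$2\rho\ge\frac16\Big(\frac b{16\epsilon}\Big)^q,\qquad\text{that is,}\qquad 2\epsilon\sqrt{N/r}+1\ \ge\ \frac1{96\,(12\rho)^{1/q}}.\tag{11}$$

It remains to absorb the additive $1$. Take any $z$ with $\|z\|=14\epsilon$. The vectors $v_z$ and $v_{-z}$ are orthogonal. By the gap computed in C.2, an output that is accurate for $P_{\pm z}$ has $\sin^2(V,v_{\pm z})\le1/8$, so no output is accurate for both. The two sample laws are therefore at total variation distance at least $1-2\rho\ge1/2$. The total variation bound gives $28\epsilon\sqrt{N/r}\ge1/2$, and hence

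$$\epsilon\Lambda=2\epsilon\sqrt{N/r}+1\le58\,\epsilon\sqrt{N/r}.\tag{12}$$

Combining (11) and (12),

$$N\ \ge\ \frac{c_o\,r}{\epsilon^2\rho^{2/q}} .$$

The cases $q=2$ and $q=3$ are the required bounds. They hold for smaller $\alpha$ as well. ∎

### C.4 Proof of Theorem 1.3

Identify the seed with its angle $\omega$, uniform on $[-\pi,\pi]$, and regard $z\in\mathbb R^2$ as a complex number. Rotating the data through an angle $t$ carries $P_z$ to $P_{ze^{2it}}$. Both methods, in their original form and with any step sizes, commute with a simultaneous rotation of the data and the start. Therefore

$$\widetilde F(z,\omega)=\widetilde F(ze^{-2i\omega},0).$$

By (10), there is a $z_0$ with $|z_0|\le14\epsilon$ and $\widetilde F(z_0,0)\ge1/3$. We have $|z_0e^{-2i\omega}-z_0|\le28\epsilon|\omega|$. So (9) gives $\widetilde F(z_0,\omega)\ge1/6$ whenever $|\omega|\le1/(168\,\epsilon\Lambda)$. This threshold is less than $\pi$, because $\epsilon\Lambda\ge1$.

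Replicability at the single distribution $P_{z_0}$ now forces

$$2\rho\ \ge\ \mathbb E_\omega\widetilde F(z_0,\omega)\ \ge\ \frac1{6\pi\cdot168\,\epsilon\Lambda}.$$

Together with (12), this gives $N\ge c_o\,r/(\epsilon^2\rho^2)$. ∎
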